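# Wavelet-based Neural Networks versus All Other Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dechevsky and Tangrand showed that a *wavelet-based neural network* (WBNN) activated by decreasing rearrangement makes the best use of its own basis. We ask how much better any other basis or frame can do on a given function and its small quadratic deformations.

In Theorem 1 (Section 2) we prove an oracle inequality for every compactly supported function of positive smoothness, in every dimension. It shows that any $k$-term rate which some frame attains stably under deformation and blurring is attained, up to $k^\varepsilon$, by a WBNN with $k$ active *blocks* of neurons. In Theorem 2 (Section 3) we deduce that a function which is highly compressible in this stable sense is infinitely smooth at every point outside a set of Hausdorff dimension zero. Theorem 3 shows that, for singularities of exact order on a set of any dimension, no frame can more than double the exponent of the WBNN. The factor two is attained on the Weierstrass function. In Theorem 4 (Section 4) we show that, for arbitrary singular sets of small dimension, the WBNN is optimal among all frames up to a constant. Section 5 contains model examples, Section 6 the proofs, and Section 7 concluding remarks.

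## 1 Introduction

The aim of this paper is to compare wavelet-based neural networks with networks built on all other bases, one target function at a time.

In [DT–2022] a WBNN has one neuron for each element of a wavelet basis. Theorem 5 of that paper shows that keeping the $k$ largest normalized coefficients gives "fastest learning" and "maximal compression". From numerical examples its authors also conclude that there is an intrinsic separation between highly compressible targets, which are piecewise smooth, and incompressible ones, which are fractal.

Both conclusions concern one fixed basis. The competitors in that theorem must be understood as spans of $k$ wavelets, since an arbitrary subspace may contain the target. Moreover, the fractal example, a Weierstrass function, is a lacunary trigonometric series and is therefore extremely compressible by Fourier methods. To obtain intrinsic statements we allow any basis, even one designed for the target, and require only that it keep working after a small deformation.

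The known lower bounds for arbitrary bases go back to [K–1985], [D–1993] and [D–2001]. They rest on large orthogonal hypercubes inside the class of targets. The quadratic deformations of one function form a finite-parameter family, which contains no such hypercubes. In the other direction, curvelets [CD–2004] and wave atoms [DY–2007] double the wavelet exponent on edges and on oscillatory patterns, respectively. It is proved in [S–2016] that thresholding in $\alpha$-curvelet frames cannot improve on curvelets, and the question for other frames is raised there.

We now fix notation. Let $\Omega=[0,1]^n$, $n\ge1$. A countable family $\mathcal B\subset L_2(\Omega)$ is a *frame* if $\sum_{b\in\mathcal B}|\langle F,b\rangle|^2\asymp\|F\|_2^2$. Frames of $L_2(\mathbb R^n)$ are included by restriction. Let $\sigma_k(F;\mathcal B)$ be the $\ell_2$-norm of the coefficients $\langle F,b\rangle$ after the $k$ largest have been deleted, and put

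$$\mathcal R(F,\lambda)=\sum_{b\in\mathcal B}\min(|\langle F,b\rangle|^2,\lambda^2)=\min_{k\ge0}\big(k\lambda^2+\sigma_k(F;\mathcal B)^2\big).\tag{1}$$

For an orthonormal basis, $\sigma_k$ is the best $k$-term error. For a Riesz basis, that error is equivalent to $\sigma_k$ of the dual basis. For a redundant frame, $\sigma_k$ is the usual measure of sparsity of the coefficients.

The quantity (1) is the ideal risk of [DJ–1994], and it limits the speed of learning. Suppose that the coefficients $c_b$ in a real orthonormal basis are observed in Gaussian noise of standard deviation $\lambda$. With probability above $0.15$ the noise has sign opposite to $c_b$ and size at least $\lambda$. Any shrinkage then errs by at least $\min(|c_b|,\lambda)$. Hence every shrinkage activation, threshold or non-threshold, has risk at least $0.15\,\mathcal R(F,\lambda)$.

Throughout, $f\in L_2(\mathbb R^n)$ is supported in the interior of $\Omega$. A polynomial map $\Phi:\mathbb R^n\to\mathbb R^n$ of degree at most two is *admissible* if it is a diffeomorphism near $\Omega$ and $\operatorname{supp}f\subset\operatorname{int}\Phi(\Omega)$. By $U$ we denote a closed ball in coefficient space, of arbitrarily small positive radius, consisting of admissible maps. Compositions with $\Phi$ are considered on $\Omega$.

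Fix $\kappa\in C_c^\infty(\mathbb R^n)$ with integral one, and define the blurred function $f^t=f*t^{-n}\kappa(\cdot/t)$. We call $f$ *stably compressible at rate $r>0$* if, for some $\mathcal B$, $U$ and $t_0>0$,

$$\sup_{\Phi\in U,\ 0<t\le t_0}\sigma_k(f^t\circ\Phi;\mathcal B)=O(k^{-r}).\tag{2}$$

For $r<1/2$ the blurring in (2) is automatic, after shrinking $U$ and $t_0$. Indeed, blurring averages translates, and the relevant weak $\ell_p$ space, $1/p=r+1/2$, is normable.

Our WBNN uses the tensor-product Meyer basis $\mathcal W$, with coefficients $\beta^{[l]}_{j\nu}=\langle f,\psi^{[l]}_{j\nu}\rangle$, $j\ge0$, $\nu\in\mathbb Z^n$. Scaling functions are counted in level $0$.

## 2 A new result about WBNNs

Divide the neurons of level $j$ into *blocks* indexed by the dyadic cubes $Q$ of side $2^{-\lfloor j/2\rfloor}$, and put

$$e_{jQ}^2=\sum_{2^{-j}\nu\in Q}\ \sum_l|\beta_{j\nu}^{[l]}|^2 .$$

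A block contains about $2^{jn/2}$ neurons. The *block decreasing rearrangement activation* keeps the $k$ blocks with largest $e_{jQ}$. Block thresholding, with much shorter blocks, is classical in statistics [HKP–1998].

**Theorem 1.** *Let $f\in B^s_{2\infty}(\mathbb R^n)$ for some $s>0$. For every frame $\mathcal B$, every $U$, and all $t_0,\varepsilon>0$, there is $C$ such that for $0<\lambda\le1$*

$$\sum_{j,Q}\min(e_{jQ}^2,\lambda^2)\le C\lambda^{-\varepsilon}\Big(\lambda^2+\sup_{\Phi\in U,\ 0<t\le t_0}\mathcal R(f^t\circ\Phi,\lambda)\Big).\tag{3}$$

No geometric assumption is made on $f$. No smoothness, localization or ordering is assumed of $\mathcal B$.

**Corollary 1.** *Let $f\in B^s_{2\infty}$, $s>0$, be stably compressible at rate $r$. Then:*

*(i) the WBNN with $k$ active blocks has error $O(k^{-r'})$ for every $r'<r$;*

*(ii) the WBNN with $k$ active neurons has error $O(k^{-r'})$ whenever $1/r'>1/r+n/(2s)$.*

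In (ii), $n/s$ is the cost exponent of the single-level wavelet neural network of [DT–2022]. Thus the best conceivable change of basis lowers the cost exponent of a WBNN by at most half of that amount.

## 3 Piecewise smooth versus fractal type

The next theorem gives the separation observed in [DT–2022] a form independent of the basis.

**Theorem 2.** *Let $f\in B^s_{2\infty}$, $s>0$, be stably compressible at every rate. The frame may depend on the rate. Then there is a set $Z$ of Hausdorff dimension zero such that, for every $x\notin Z$ and every $L$, some polynomial $P$ satisfies*

$$\|f-P\|_{L_2(B(x,\rho))}=O(\rho^L),\qquad\rho\to0 .$$

For quantitative statements we specify the singularities. Let $0<m\le n$ and $s>0$. We say that $f$ is *of type $(s,m)$* if there is a compact set $E\subset\operatorname{supp}f$ with the following properties.

(a) For $0<\rho\le R$, each set $E\cap B(x,R)$ can be covered by $C(R/\rho)^m$ balls of radius $\rho$.

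(b) We have $f=\sum_{j\ge0}f_j$, where $f_j\in C^\infty$ is supported within distance $C2^{-j}$ of $E$, and

$$|\partial^\alpha f_j|\le C_\alpha2^{j(|\alpha|-s+(n-m)/2)} .$$

(c) The smoothness index is exact: $\int_{|\xi|>N}|\hat f|^2\ge cN^{-2s}$ for $N\ge1$.

Conditions (a) and (b) imply $f\in B^s_{2\infty}$. The set $E$ need not be smooth, rectifiable or self-similar.

**Theorem 3.** *Let $f$ be of type $(s,m)$.*

*(i) We have $\sigma_k(f;\mathcal W)\asymp k^{-s/m}$, and the upper bound holds uniformly for $f\circ\Phi$, $\Phi\in U$.*

*(ii) For every frame $\mathcal B$, every $U$ and every $\varepsilon>0$,*

$$\sup_{\Phi\in U}\sigma_k(f\circ\Phi;\mathcal B)\ge c\,k^{-2s/m-\varepsilon},\qquad k\ge1 .$$

*(iii) The factor $2$ cannot be lowered. Let $a>0$, $q>1$ and $0\ne\chi_0\in C_c^\infty(\operatorname{int}\Omega)$. The function*

$$f(x)=\chi_0(x)\sum_{i\ge0}q^{-is}\sin(aq^ix_1)\tag{4}$$

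*is of type $(s,n)$ and is stably compressible at rate $2s/n$.*

Part (ii) involves no blurring. By Baire's theorem, the admissible maps on which a given frame attains an exponent above $2s/m$ form a meagre set.

The function (4) also shows that the blocks in Theorem 1 cannot be made smaller. With cubes of side $2^{-\theta j}$, $1/2<\theta\le1$, each block has energy $O(2^{-2js-jn\theta})$. The block exponent is then at most $s/(n\theta)<2s/n$.

## 4 Best basis for fastest learning and maximal compression

For thin singular sets nothing can be gained by changing the basis, and affine maps suffice to show this.

**Theorem 4.** *Let $f$ be of type $(s,m)$ with*

$$m\le\max\Big(\frac{n-1}2,\ \frac n3\Big).\tag{5}$$

*For every frame $\mathcal B$ and every set $Y$ of admissible affine maps with positive measure in the affine group,*

$$\sup_{\Phi\in Y}\sigma_k(f\circ\Phi;\mathcal B)\ge c\,k^{-s/m},\qquad k\ge1 .$$

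By Egorov's theorem, for almost every such $\Phi$ the error is not $o(k^{-s/m})$. By (1), the worst-case ideal risk in every frame is at least $c\lambda^{4s/(2s+m)}$. By Theorem 3(i), the WBNN attains both orders.

## 5 Representative model examples

*Example 1. Weierstrass-type curve.* Take (4) with $n=1$, $a=5$, $q=1.5$ and $s=\tau$, as in [DT–2022, Example 2]. The WBNN exponent is $\tau$. The best exponent over all frames, under small quadratic deformations, is exactly $2\tau$.

*Example 2. Cantor staircase.* Take the distribution function of the natural measure on a central Cantor set of dimension $m$, followed by its mirror image. This is of type $((1+m)/2,m)$. For $m\le1/3$ the WBNN is optimal among all frames on its translates and dilates.

*Example 3. Koch snowflake.* Its indicator is of type $(1-m/2,m)$, where $m=\log4/\log3$. The WBNN exponent is $0.292\ldots$, and no frame exceeds $0.585$. For a disc the corresponding exponents are $1/2$ and $1$, the second being that of curvelets.

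In Examples 2 and 3, condition (b) holds with $f_0=f^1$ and $f_j=f^{2^{-j}}-f^{2^{1-j}}$, and the $L_2$-modulus of continuity is $\asymp t^s$ with $s<1$. Its square is at most $Ct^2N^{2-2s}+C\int_{|\xi|>N}|\hat f|^2$. Taking $t$ to be a small multiple of $1/N$ gives (c).

## 6 Proofs

As a function of $\Phi$, a coefficient $\langle f\circ\Phi,b\rangle$ has its spectrum on a curved cone, whatever $b$ may be. Curvature lets us cut $b$ into spatial pieces with almost no increase of the ideal risk. Lemma 1 provides one such cut, and Proposition 1 iterates it.

Approximating a thin band of a cone by a parabola and iterating is a device from [PS–2007] and [BD–2015]. The enlargement of level sets in Lemma 1 follows [CF–1980], and the removal of large wave packets resembles [GMW–2024].

We repeatedly use that $x\mapsto\min(x,\lambda^2)$ is subadditive. The letter $L$ denotes an exponent that may be taken arbitrarily large.

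### 6.1 One cut

Let $\Pi=\{(y,y^2):|y|\le1\}$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\sum_l\chi(\cdot-l)=1$. For $F$ on $\mathbb R^2$ and large $D$, let $F_l$ be obtained by applying the Fourier multiplier $\chi(D\zeta_1-l)$. Put $S=\sum_l|F_l|^2$.

Let $T_l$ be the centred rectangle with half-length $D^2$ along the normal to the parabola at $y=l/D$ and half-width $D$. We use two classical estimates [F–1973], [C–1977].

(A) If $G_l$, $|l|\le2D$, has spectrum within $O(D^{-2})$ of the part of the parabola where $y=l/D+O(1/D)$, then $\|\sum G_l\|_4\lesssim\|(\sum|G_l|^2)^{1/2}\|_4$.

(B) The maximal operator over all rectangles congruent to a fixed rectangle of eccentricity $D$ has $L_2$-norm $O(\log D)$.

**Lemma 1.** *Let $\delta>0$ and $M\ge1$, and let $D$ be sufficiently large. If $F$ has spectrum within $D^{-2}$ of $\Pi$ and $\|F\|_\infty\le D^M\lambda$, then*

$$\int_{|z|\le D^3}\min(S,\lambda^2)\lesssim D^\delta\int_{|z|\le4D^3}\min(|F|^2,\lambda^2)+D^{-M}\int\frac{|F|^2\,dz}{(1+|z|)^3}.$$

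*The constant depends only on $\delta$ and $M$.*

*Proof.* Assume $\lambda=1$.

*Localization.* Convolve the indicator of $B(0,3D^3)$ with a Schwartz kernel at scale $D^2$, of integral one and with spectrum in $B(0,D^{-2})$. Call the result $\eta$. Then $\eta=1+O(D^{-L})$ on $B(0,2D^3)$, and $\eta=O(D^{-L}(1+|z|)^{-3})$ outside $B(0,4D^3)$. The kernels defining $F_l$ decay rapidly at scale $D$. So replacing $F$ by $F\eta$ produces only the stated error term. It remains to prove

$$\int\min(S,1)\lesssim D^\delta\int\min(|F|^2,1)\tag{6}$$

for $F\in L_2$ with spectrum within $2D^{-2}$ of $\Pi$ and $\|F\|_\infty\lesssim D^M$.

The numbers $F_l(z)$ are the Fourier coefficients of the $2\pi D$-periodization of $v\mapsto F(z-ve_1)D^{-1}\check\chi(v/D)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$S(z)\lesssim\int|F(z-ve_1)|^2D^{-1}(1+|v|/D)^{-L}\,dv .\tag{7}$$

In particular $S\le D^{3M}$.

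*Choice of a level.* Put $\Lambda=D^{\delta/4}$, $q_0=12M/\delta$ and $\rho=D^{\delta/(14(q_0+1))}$. Let $\Theta(t)=\int\min(S/t,1)$. Choose the least integer $q\ge0$ with

$$|\{S>\Lambda^{q+1}\}|\le\rho^{-7}\Theta(\Lambda^q).$$

Write $t=\Lambda^q$, $\Theta=\Theta(t)$ and $Z=\{S>\Lambda t\}$. Minimality gives $q\le q_0$ and $\Theta(1)\le\rho^{7q}\Theta$. Also $\|F\|_2^2+\int S^2\lesssim D^{6M}\Theta$. Therefore the errors below that carry a factor $\rho^{-L}$ contribute $o(\Theta)$, once $L$ is large.

Let $\mathcal M$ be the maximal operator over rectangles congruent to $\rho T_0$. Put

$$W=\{\mathcal M1_Z\le\rho^{-3}\},\qquad W'=W+B(0,\rho D/8).$$

By (B), $|W^c|\le C\rho^6(\log D)^2|Z|\le\Theta/2$. Hence $\int_WS\ge t\Theta/2$, and (7) gives

$$\int_{W'}|F|^2\gtrsim t\Theta .\tag{8}$$

*Fourth moment on $W'$.* Let $\|\cdot\|_l$ be the norm with unit ball $T_l$. Let $F_l^*(z)=\sup_v|F_l(z+v)|(1+\|v\|_l)^{-L}$ be Peetre's maximal function. The reproducing formula for $F_l$ gives $\|F_l^*\|_4\lesssim\|F_l\|_4$. We claim that, for $z\in W+\frac\rho2T_l$,

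$$|F_l(z)|^2\lesssim\frac1{|T_l|}\int_{(z+\rho T_l)\setminus Z}|F_l|^2+\rho^{-2L}F_l^*(z)^2 .\tag{9}$$

Let $v_0$ maximize $|F_l(z+v)|(1+\|v\|_l)^{-2L}$. If $\|v_0\|_l>\rho/2$, the second term in (9) suffices. Otherwise use

$$|F_l(z+v_0+v)|\le|F_l(z+v_0)|(1+\|v\|_l)^{2L}.$$

Removing the central frequency and differentiating the reproducing formula, we obtain $|F_l|\ge|F_l(z+v_0)|/2\ge|F_l(z)|/2$ on $z+v_0+c_LT_l$. The rectangle $z+\rho T_l$ meets $W$, so its intersection with $Z$ has measure at most $|T_l|/\rho$. Thus half of $z+v_0+c_LT_l$ avoids $Z$, which proves (9).

Let $\eta_l$ be the indicator of $W+\frac\rho4T_l$ convolved with a band-limited Schwartz kernel of integral one adapted to $T_l$. Then $\eta_l$ is bounded, equals $1+O(\rho^{-L})$ on $W'$, and is $O(\rho^{-L})$ outside $W+\frac\rho2T_l$. Apply (A) to the functions $F_l\eta_l$, and then (9). By (B) and duality, for $h_l\ge0$ we have

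$$\Big\|\sum_l|\rho T_l|^{-1}1_{\rho T_l}*h_l\Big\|_2\lesssim\log D\,\Big\|\sum_lh_l\Big\|_2 .$$

Taking $h_l=|F_l|^21_{Z^c}$, we conclude that

$$\int_{W'}|F|^4\lesssim\rho^4(\log D)^2\int_{Z^c}S^2+\Theta\lesssim\rho^5\Lambda^2t^2\Theta .\tag{10}$$

*Conclusion.* For $K\ge1$,

$$|F|^2\le Kt\min(|F|^2/t,1)+|F|^4/(Kt).$$

Integrate over $W'$ with $K$ a large multiple of $\rho^5\Lambda^2$. By (8) and (10), $\Theta\lesssim K\int\min(|F|^2,1)$. Since $\rho^{7q+5}\Lambda^2\le D^\delta$, this proves (6). ∎

### 6.2 One wavelet level

**Proposition 1.** *Fix $f,\mathcal B,U$ and $\varepsilon,M>0$. Let $N=2^j$ and $\Gamma$ be sufficiently large, and let $\lambda\ge N^{-M}$. Let $h=f$ or $h=f^{c/N}$, with $c>0$ a small constant. Then*

$$\sum_Q\min(e_{jQ}^2,\lambda^2)\lesssim N^\varepsilon\Big(\Gamma^{2n}\sup_{\Phi\in U}\mathcal R(h\circ\Phi,\lambda)+\int_{|\xi|>\Gamma N}|\hat h|^2+\lambda^2\Big).$$

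*Proof.* Put $D=N^{\varepsilon_0}$, with $\varepsilon_0>0$ small.

*Step 1: narrow bands.* The spectra of the wavelets of level $j$ lie in an annulus $|\xi|\asymp N$. Take a smooth partition of unity on it, consisting of $O(D^{2n})$ bumps $\varpi$ adapted to balls of radius $c'N/D^2$. For small $c'$, each ball admits a coordinate $\mu$ and a number $\omega$ with

$$|\omega|\asymp N,\qquad|\xi_\mu/\omega-1|\le D^{-2}/2\quad\text{on the ball}.\tag{11}$$

Define $g=g_\varpi$ by $\hat g=\varpi\hat f$. Bessel's inequality and the decay of the wavelets give

$$e_{jQ}\le\sum_\varpi\|g_\varpi\|_{L_2(3Q)}+O(N^{-L}).$$

Blocks at a fixed positive distance from $\operatorname{supp}f$ have total energy $O(N^{-L})$. We may therefore fix $\varpi$ and consider only cubes with $3Q\subset\Phi(\Omega)$ for all $\Phi\in U$.

We have $\hat g=\tilde\varpi\hat h$, where $\tilde\varpi$ is a bump of the same kind. Periodize $\tilde\varpi$ with period $2\Gamma N$ in each variable, and truncate its Fourier series at $|l|\le\Gamma D^3$. This gives

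$$g=\sum_{|l|\le\Gamma D^3}\alpha_l\,h\big(\cdot+\pi l/(\Gamma N)\big)+g_0,$$

where $|\alpha_l|\lesssim1$ and $\|g_0\|_2^2\lesssim\int_{|\xi|>\Gamma N}|\hat h|^2+N^{-L}$. The shifts are $O(D^3/N)$. Hence, for $\Phi$ in the concentric ball $\frac12U$,

$$\mathcal R(g\circ\Phi,\lambda)\lesssim(\Gamma D^3)^{2n}\sup_{\Phi'\in U}\mathcal R(h\circ\Phi',\lambda)+\|g_0\|_2^2 .\tag{12}$$

*Step 2: a tree of spatial pieces.* Each node $\tau$ will carry a box $R_\tau\subset\Omega$ and a symbol $0\le p_\tau(x,\xi)\le1$ which vanishes for $x\notin R_\tau$. For any quadratic map $\Phi$ put

$$G_\tau(\Phi)(x)=(2\pi)^{-n}\int\hat g(\xi)e^{i\xi\cdot\Phi(x)}p_\tau(x,\xi)\,d\xi .$$

Thus $|G_\tau|\lesssim N^{n/2}$. At the root take $R_\tau=\Omega$ and $p_\tau=1_\Omega(x)$, so that $G_\tau(\Phi)=g\circ\Phi$.

Suppose that $R_\tau\subset\{|x_i-x_\tau|\le d\}$ for some coordinate $i$, where $d\ge D^2N^{-1/2}$. Put $y=(x_i-x_\tau)/d$, and define the children of $\tau$ by

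$$p_{\tau l}=p_\tau\,\chi(Dy\xi_\mu/\omega-l),\qquad R_{\tau l}=R_\tau\cap\{|y-l/D|\le2/D\}.$$

The symbols sum to $p_\tau$, the boxes overlap at most five times, and $d$ is replaced by $2d/D$. Repeat, one coordinate at a time, until every coordinate has $d<D^2N^{-1/2}$. There are at most $n/\varepsilon_0$ generations.

*Step 3: passing to the next generation.* Let $u_\tau(b)=\int_{R_\tau}|b|^2$, and put

$$H_\tau(\Phi)=\sum_{b\in\mathcal B}\min\big(|\langle G_\tau(\Phi),b\rangle|^2,\ \lambda^2u_\tau(b)\big).$$

At the root, $H_\tau(\Phi)\lesssim\mathcal R(g\circ\Phi,\lambda)$, since frame elements have bounded norms. For $z\in\mathbb R^2$ define

$$\Phi_z=\Phi+\omega^{-1}(z_1y+z_2y^2)e_\mu,\qquad F(z)=\langle G_\tau(\Phi_z),b\rangle .$$

The function $F$ is a superposition of exponentials with frequencies $(\xi_\mu/\omega)(y,y^2)$. By (11), these lie within $D^{-2}$ of $\Pi$. Moreover,

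$$F_l(z)=\langle G_{\tau l}(\Phi_z),b\rangle,\qquad\|F\|_\infty\lesssim N^{n/2}u_\tau(b)^{1/2},$$

and

$$\sum_l\min(|F_l|^2,\lambda^2u_{\tau l}(b))\le5\min(S,\lambda^2u_\tau(b)).$$

Apply Lemma 1 with threshold $\lambda u_\tau(b)^{1/2}$ and a sufficiently large value of its parameter $M$. Then sum over $b$. The error terms sum to $O(N^{-L})$, because $\sum_b|F(z)|^2\lesssim N^n$ for every $z$.

For $|z|\le4D^3$ the coefficients of $\Phi_z-\Phi$ are $O(D^3/(Nd^2))=O(1/D)$, and they do not depend on $\Phi$. Integration in $\Phi$ therefore gives

$$\int_{V'}\sum_lH_{\tau l}\lesssim D^\delta\int_VH_\tau+N^{-L},$$

where $V\subset\frac12U$ is a ball and $V'$ is the concentric ball with radius smaller by $C/D$. Iterating from $V=\frac12U$, we find $\Phi\in\frac14U$ with

$$\sum_{\text{leaves }\tau}H_\tau(\Phi)\lesssim N^{n\delta}\sup_{\Phi'\in\frac12U}\mathcal R(g\circ\Phi',\lambda)+\lambda^2 .\tag{13}$$

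*Step 4: the leaves.* Write $G_\tau=G_\tau(\Phi)$ for this $\Phi$. Since $|\langle G_\tau,b\rangle|^2\le\|G_\tau\|_2^2u_\tau(b)$, the lower frame bound gives

$$H_\tau(\Phi)\ge\min\big(1,\lambda^2/\|G_\tau\|_2^2\big)\sum_b|\langle G_\tau,b\rangle|^2\gtrsim\min(\|G_\tau\|_2^2,\lambda^2).$$

The leaf functions sum to $g\circ\Phi$ and have boundedly overlapping supports. Each $\Phi(R_\tau)$ meets $O(D^{2n})$ cubes $3Q$. Therefore

$$\sum_Q\min(\|g\|^2_{L_2(3Q)},\lambda^2)\lesssim D^{2n}\sum_{\text{leaves }\tau}H_\tau(\Phi).$$

Combine this with (13) and (12), and sum over $\varpi$. The total loss is $D^{O(n)}N^{n\delta}$, which is at most $N^\varepsilon$ for small $\varepsilon_0$ and $\delta$. ∎

### 6.3 Theorems 1–3

*Proof of Theorem 1.* Assume that $\lambda$ is small. The levels with $2^j>\lambda^{-1/s}$ have total energy $O(\lambda^2)$.

On the levels with $2^j\le\lambda^{-\varepsilon}$, there are $O(\lambda^{-2n\varepsilon})$ blocks within distance $\lambda^{-\varepsilon}$ of $\Omega$. The other blocks of these levels have total energy $O(\lambda^2)$.

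To each of the remaining $O(\log(1/\lambda))$ levels apply Proposition 1 with $M=1/\varepsilon$, $h=f^{c/N}$ and $\Gamma=N^\varepsilon$. The Fourier tail is $O(\lambda^2)$, because $\hat\kappa$ decays rapidly. Summing gives (3) with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. ∎

*Proof of Corollary 1.* Let $1/p=r+1/2$. By (1) and (2), the supremum in (3) is $O(\lambda^{2-p})$. Thus $O(\lambda^{-p-\varepsilon})$ blocks have $e_{jQ}>\lambda$, which proves (i).

To reach error $O(\gamma)$ it is enough to keep $\gamma^{-1/r-\varepsilon}$ blocks with $2^j\le\gamma^{-1/s}$. Each contains $O(\gamma^{-n/(2s)})$ neurons. This proves (ii). ∎

*Proof of Theorem 2.* Fix an integer $h>n+2$, and call a block *heavy* if $e_{jQ}>2^{-jh}$. By Corollary 1, level $j$ has $O(2^{j\varepsilon})$ heavy blocks for every $\varepsilon>0$. So the points lying within $2^{-j/h}$ of a heavy cube of level $j$, for infinitely many $j$, form a set $Z_h$ of Hausdorff dimension zero. Put $Z=\bigcup_hZ_h$, and let $x\notin Z$.

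The blocks that are not heavy sum to a function of class $C^{h-n}$. Let $g_j$ be the sum of the heavy blocks of level $j$. For large $j$, every derivative of $g_j$ is $O(2^{-jL})$ on $B(x,2^{-j/h-1})$. Take a standard smooth cutoff $\chi_j$ supported in this ball and equal to one on the ball of half its radius. Then $\sum\chi_jg_j\in C^\infty$, while

$$\Big\|\sum_j(1-\chi_j)g_j\Big\|_{L_2(B(x,\rho))}\lesssim\sum_{2^{-j/h}<4\rho}2^{-js}\lesssim\rho^{sh}.$$

Since $h$ is arbitrarily large, Taylor's formula completes the proof. ∎

*Proof of Theorem 3.* We use the following elementary fact. Suppose that $c=\sum_{j\ge0}c_j$ and, for some $q>1$ and $d>0$,

$$\|c_j\|_{\ell_p}\le C_p\,q^{-js+jd(1/p-1/2)}\tag{14}$$

for $p=2$ and all small $p>0$. Then the $k$-term error of $c$ is $O(k^{-s/d})$. To see this, keep about $q^{(j+J)d/2}$ of the largest terms of each $c_j$, $j\le J$. Stechkin's inequality $\sigma_K(c_j)\le K^{1/2-1/p}\|c_j\|_p$, with $p$ small, gives total error $O(q^{-Js})$ with $O(q^{Jd})$ terms.

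(i) Conditions (a) and (b) give

$$|\beta^{[l]}_{j\nu}|\lesssim2^{-j(s+m/2)}\big(1+2^j\operatorname{dist}(2^{-j}\nu,E)\big)^{-L}.\tag{15}$$

For the terms $f_i$ with $i\le j$, use the vanishing moments of the wavelets. For $i>j$, use

$$\int_{B(x,\rho)}|f_i|\lesssim2^{-i(s+(n-m)/2)}\rho^m,\qquad\rho>0 .\tag{16}$$

Both sums over $i$ are geometric. By (a), estimate (15) implies (14) with $q=2$ and $d=m$. This proves the upper bound. It is uniform in $\Phi$, because (a) and (b) are preserved by smooth cutoffs and diffeomorphisms.

By (c), the levels $j\ge J$ have energy $\gtrsim2^{-2Js}$. Any $k$ of their coefficients carry energy $O(k2^{-2Js-Jm})$. Taking $2^{Jm}$ to be a large multiple of $k$ gives the lower bound.

(ii) By (c) and $f\in B^s_{2\infty}$, the levels with $\sum_Qe_{jQ}^2\gtrsim N^{-2s}$, $N=2^j$, occur with bounded gaps. By (15) and (a), every block satisfies

$$e_{jQ}^2\le\lambda^2:=CN^{-2s-m/2}.$$

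Apply Proposition 1 at such a level, with $h=f$, $\Gamma=N^{\varepsilon/s}$ and $\varepsilon<m/2$. Its last two terms contribute $o(N^{-2s})$. Hence, with $\varepsilon'=(1+2n/s)\varepsilon$,

$$N^{-2s-\varepsilon'}\lesssim k\lambda^2+\sup_{\Phi\in U}\sigma_k(f\circ\Phi;\mathcal B)^2 .$$

Choose $N$ with $N^{m/2-2\varepsilon'}\asymp k$. The term $k\lambda^2$ is then negligible, and (ii) follows because $\varepsilon$ is arbitrary.

(iii) Take $E=\operatorname{supp}\chi_0$. Grouping the terms of (4) dyadically gives (b). The Fourier mass near $aq^ie_1$ gives (c).

We use a wave atom frame [DY–2007]. Take a smooth partition $\sum_\iota w_\iota^2=1$ of frequency space, adapted to boundedly overlapping balls with centres $\xi_\iota$ and radii $r_\iota\asymp(1+|\xi_\iota|)^{1/2}$. Expanding each $w_\iota\hat F$ in a Fourier series gives a Parseval frame

$$b_{\iota z}(x)=r_\iota^{n/2}e^{i\xi_\iota\cdot x}k_\iota(r_\iota x-z),\qquad z\in\mathbb Z^n,$$

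where the $k_\iota$ are bounded in the Schwartz class.

Take $U$ near the identity, $t_0$ small, and $N=q^i$. After blurring and deformation, the $i$-th term of (4) is a sum of two functions $N^{-s}A(x)e^{\pm iaN\Phi_1(x)}$, with $A$ bounded in $C_c^\infty$. Cut these smoothly into $O(N^{n/2})$ pieces of diameter $O(N^{-1/2})$. Each piece has the form

$$N^{-s}e^{i\omega\cdot x}A_0(\sqrt N(x-x_0)),\qquad|\omega|\asymp N,$$

with $A_0$ bounded in $C_c^\infty$. By decay in frequency and in space, its coefficients are at most

$$C_LN^{-s-n/4}(1+|\xi_\iota-\omega|/\sqrt N)^{-L}(1+|z-r_\iota x_0|)^{-L}.$$

Their $\ell_p$-quasinorm is $O(N^{-s-n/4})$ for every $p>0$. Summing over the pieces gives (14) with $d=n/2$ for $p\le1$. For $p=2$, (14) follows from Parseval's identity. ∎

### 6.4 Theorem 4

The threshold $(n-1)/2$ in the next lemma is the one that occurs for spherical averages of Fourier transforms of measures [M–1987].

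**Lemma 2.** *Assume (5). Let $\nu$ be a complex measure on a fixed ball with $|\nu|(B(x,\rho))\le\rho^m$ for all $x$ and $\rho$. Let $\phi\in L_2$ have spectrum in $\{N\le|\xi_1|=|\xi|_\infty\le2N\}$, $N\ge1$. For every compact set $V$ of invertible affine maps,*

$$\int_V\Big|\int\phi\circ\Psi\,d\nu\Big|^4d\Psi\lesssim N^{n-3m}\|\phi\|_2^4 .$$

*Proof.* We may take $\phi$ and $\nu$ real and $\|\phi\|_2=1$. Then $\|\phi\|_4^4\lesssim N^n$. Choose a smooth weight $w\ge1_V$ with compact support among the invertible maps. For $a=(a_1,\dots,a_4)$ put

$$I(a)=\int\prod_{i=1}^4\phi(\Psi a_i)\,w(\Psi)\,d\Psi .$$

It suffices to bound $\int|I|\,d|\nu|^4$. Hölder's inequality in the translation variable gives $|I|\lesssim N^n$. Quadruples of diameter at most $\rho$ have measure $O(\rho^{3m})$. This settles diameters up to $1/N$.

Now let the diameter lie in $(\rho/2,\rho]$, where $\rho=2^l/N$, $l\ge1$. Any contribution of size $N^n(N\rho)^{-L}$ to $I$ has an acceptable sum over $\rho$.

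Suppose first that three of the points, say $a_1,a_2,a_3$, lie within $\rho/32$ of one another. Let $\ell$ be the affine function with unit gradient, $\ell(a_1)=0$ and $\ell(a_4)=|a_4-a_1|\ge\rho/4$. Along the lines $\sigma\mapsto\Psi+\sigma\ell e_1$, the product in $I$ has only frequencies of modulus at least $N\rho/8$. We may thus replace $w$ by its high-frequency part in that direction. This gives $|I|\lesssim N^n(N\rho)^{-L}$.

Otherwise, after relabelling, $|a_1-a_2|\ge\rho/64$ and $|a_3-a_4|\ge\rho/64$. Indeed, close pairs from two different pairings would share a point, which is the previous case.

Let $\chi_\rho$ be the indicator of $\{\rho/C\le|x|\le C\rho\}$ convolved with a Schwartz kernel at scale $1/N$, of integral one and with spectrum in $B(0,N/2)$. Put

$$H_\rho(y,z)=\phi(y)\phi(z)\chi_\rho(y-z).$$

Then $\sum_\rho\|H_\rho\|_2^2\lesssim1$. For large $C$, the integral $I$ differs by $O(N^n(N\rho)^{-L})$ from

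$$I_\rho(a)=\int H_\rho(\Psi a_1,\Psi a_2)H_\rho(\Psi a_3,\Psi a_4)\,w(\Psi)\,d\Psi .$$

It remains to bound $\int|I_\rho|\,d|\nu|^4$, over the present quadruples, by $CN^{n-3m}\|H_\rho\|_2^2$.

*The case $3m\le n$.* Under $w\,d\Psi$, each of the pairs $(\Psi a_1,\Psi a_2)$ and $(\Psi a_3,\Psi a_4)$ has density $O(\rho^{-n})$. By the Cauchy–Schwarz inequality, $|I_\rho|\lesssim\rho^{-n}\|H_\rho\|_2^2$. The bound follows from $\rho^{3m-n}\le N^{n-3m}$.

*The case $2m\le n-1$.* Take the Fourier transform of $H_\rho$ in $y_1$ and $z_1$. Let $h(t_1,t_2)$ be its $L_2$-norm in the other variables. This vanishes unless $N/2\le|t_1|,|t_2|\le3N$. Integrate by parts in the coefficients of the first component of $\Psi$. Apply the density argument to the other $n-1$ components. This gives

$$|I_\rho(a)|\lesssim\rho^{1-n}\int\frac{h(t_1,t_2)\,h(t_3,t_4)\,dt}{(1+|\sum t_i|)^2\,(1+|\sum t_ia_i|)^L}.$$

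Integration in $a_4$ contributes $O(N^{-m})$, and integration in the other points contributes $O(\rho^{2m})$. Schur's test bounds the remaining integral by $CN\|H_\rho\|_2^2$. The bound follows from $N^{1-m}\rho^{2m+1-n}\le N^{n-3m}$. ∎

*Proof of Theorem 4.* We may assume that $Y$ is compact. Fix an integer $K>s+n$. By (c) and averaging over $|v|\le t$, for each small $t$ there is such a $v$ for which the finite difference $G=\Delta_v^Kf$ satisfies $\|G\|_2\gtrsim t^s$. Let $c(\Phi)=(\langle G\circ\Phi,b\rangle)_{b\in\mathcal B}$. We claim that

$$\int_Y\|c(\Phi)\|_{\ell_4}^4\,d\Phi\lesssim t^{4s+m}.\tag{17}$$

Extend $\bar b$ by zero. Split it into Fourier projections $\phi$ onto $\{|\xi|_\infty<1\}$ and the sets $\{N\le|\xi_i|=|\xi|_\infty<2N\}$, with $N$ dyadic. For each of these sets the upper frame bound gives

$$\sum_b\|\phi\|_2^4\lesssim\sum_b\|\phi\|_2^2\lesssim N^n .$$

Change variables by $\Psi=\Phi^{-1}$, and apply Lemma 2 to the measures $f_j\,dx$, using (16). When $2^j<N$, first integrate by parts in the $i$-th variable of $\phi$; this gains $(2^j/N)^L$. Summing over $j$ gives

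$$\Big\|\int(f\circ\Phi)\,\phi\Big\|_{L_4(d\Phi)}\lesssim N^{-s-(n+m)/4}\|\phi\|_2$$

on a neighbourhood of $Y$. For the low-frequency piece this is trivial with $N=1$.

Replacing $f$ by $G$ gains a factor $\min(1,Nt)^K$. To see this, write the difference as an average of $K$-th derivatives and move them onto $\phi$. Minkowski's inequality now bounds the fourth root of the left side of (17) by

$$C\sum_N\min(1,Nt)^KN^{-s-m/4}\lesssim t^{s+m/4}.$$

This proves (17).

For small $t$, at least half of the maps $\Phi\in Y$ satisfy $\Phi+lv\in Y$ for $0\le l\le K$. By (17), one of them has $\|c(\Phi)\|_4\lesssim t^{s+m/4}$. Collect the indices of the $k$ largest coefficients of each $f\circ(\Phi+lv)$. Hölder's inequality on these indices and the triangle inequality on the others give

$$t^s\lesssim\|c(\Phi)\|_2\lesssim k^{1/4}t^{s+m/4}+\sup_{\Phi'\in Y}\sigma_k(f\circ\Phi';\mathcal B).$$

Take $t$ to be a sufficiently small multiple of $k^{-1/m}$. ∎

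## 7 Concluding remarks

Theorem 1 shows that stable compressibility in any frame forces concentration in space at scale $2^{-j/2}$ on level $j$. A WBNN detects this concentration by sorting block energies, without knowing the frame.

Three limitations should be noted. For general $f$ and rates $r\ge1/2$, our proof uses stability under blurring; Theorems 3(ii) and 4 do not. For redundant frames we bound the decay of the coefficients $\langle F,b\rangle$, not approximation with freely chosen coefficients. Finally, all errors are measured in $L_2$.

For a singular set of dimension above (5), the best gain in the exponent lies between $1$ and $2$, and we have not determined it in general. On the line we conjecture that Theorem 4 holds, up to $k^\varepsilon$, for all $m\le1/2$.
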